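# THE COMPLEX METHOD FOR CONSTRAINED OPTIMIZATION: FALSE LIMITS, AND A RANDOMIZED VERSION WITH A POLYNOMIAL BOUND FOR CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Box's complex method [1] seeks a constrained minimum by moving $k$ feasible points, using only feasibility tests and comparisons of function values. Yu and Li [2] noted how little theory it had. They turned to a different method, a search along local positive bases, and proved its convergence for non-degenerate linear constraints. The later theory of direct search has mainly followed that road [3]. In this paper we return to the complex method itself, for the problem

$$(\mathrm P):\ \min\{f(x)\mid x\in X\},$$

where $X\subset R^n$ ($n\ge2$) is compact and convex with nonempty interior.

First we show that the method admits no convergence theorem like that of [2].

- For every $k\ge n+1$ and every reflection coefficient, it can converge to a non-optimal point of a linear program. For $n=2$, $k=3$ and a starting point on an edge, this happens for a set of positive measure of the other two vertices (Theorem 1).
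- For $n\ge3$ and Box's recommended parameters, it can converge to any prescribed interior point of $X$, even when $f(x)=\|x\|^2$ (Theorem 2).

Then we show that Box's search lines nevertheless suffice to solve every convex problem. Between two of his iterations we move randomly chosen vertices along these same lines. For $k\ge n+3$, any continuous convex $f$ and any non-degenerate starting complex, the resulting method reaches relative accuracy $\varepsilon$ with probability at least $1-\delta$ after

$$k^{C}\log^2\frac{2V}{\varepsilon\delta}$$

trial points (Theorem 4). Here $C$ is an absolute constant, and $V$ bounds the ratio of the volume of $X$ to that of the starting complex. No smoothness, description of the constraints or non-degeneracy of $X$ is needed.

Box observed that a complex may flatten against a constraint, and proposed over-reflection and extra vertices as remedies. We know of no earlier proof that these remedies fail, and of no polynomial bound for a method confined to his lines. Forcing one repeated move and solving the resulting recurrence is McKinnon's device for the Nelder–Mead method [4]; see also [5]. The positive results [6, 7] on simplex searches concern smooth unconstrained problems.

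Optimizing by sampling successive level sets is a known idea [8, 9, 10]. Our random move belongs to the family of ensemble samplers [11, 12]. The main new ingredient is that it mixes in polynomial time in every convex body, from every non-degenerate complex (Theorem 3). The comparable theorem for hit-and-run [13] allows all directions, and its bound depends on the roundness of the body. We also use the comparison of random walks by words in generators, as in [14].

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or a matrix, and $C$ denotes absolute constants which may change from line to line.

## § 1. Box's Iteration and Its False Limits

**Definition 1.** *A complex is an $n\times k$ matrix $Z=(z_1,\dots,z_k)$, $k\ge n+1$, whose columns, called vertices, lie in $X$. It is non-degenerate if its convex hull has interior points. Let $c_i$ be the centroid of the vertices other than $z_i$.*

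*Box's iteration with coefficient $\alpha\ge1$ selects a vertex $z_i$ with the largest value of $f$ and examines*

$$c_i+\alpha2^{-j}(c_i-z_i),\qquad j=0,1,2,\dots.$$

*It replaces $z_i$ by the first of these points which lies in $X$ and is better than the worst of the other vertices.*

Box recommends $\alpha=1.3$ and $k=2n$. He has a separate resetting rule for simple bounds. We treat all constraints by halving, as he treats general constraints.

The iteration commutes with affine changes of variables. Let $S(Z)=\sum_j(z_j-\bar z)(z_j-\bar z)^T$, where $\bar z$ is the mean of the vertices. We shall use the identity

$$S(Z)=S(Z\text{ without }z_i)+\tfrac{k-1}{k}(z_i-c_i)(z_i-c_i)^T.\tag{1}$$

**Theorem 1.** *Suppose that $X$ is a polytope, $f$ is continuously differentiable, $k\ge n+1$ and $\alpha\ge1$. Let $x_*$ lie in the relative interior of a facet to which $\nabla f(x_*)$ is not orthogonal, so that $x_*$ is not a Kuhn–Tucker point.*

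(i) *There is a starting complex with $x_*$ as a vertex from which Box's iteration produces non-degenerate complexes shrinking to $x_*$.*

(ii) *If $n=2$ and $k=3$, this happens for almost every position of the other two vertices in a nonempty open set.*

*Proof* The gradient and the normal of the facet are linearly independent. So we may choose coordinates $x=(y,\dots,s)$ in which $x_*=0$, the set $X$ is given near $0$ by $s\ge0$, and $f(x)-f(0)=y+o(\|x\|)$.

(i) Put $m=k-1$ and $\gamma=\alpha2^{-j}$, and consider the recurrence

$$x_{t+m}=(1+\gamma)\frac{x_{t+1}+\dots+x_{t+m-1}}{m}-\gamma x_t.\tag{2}$$

For $\gamma=0$ its characteristic polynomial is $z\,[z^{m-1}-(1+\dots+z^{m-2})/m]$. Zero is a simple root. By the Perron–Frobenius theorem there is also a simple root in $(0,1)$ exceeding all the other roots in modulus.

Hence, for large $j$, (2) has a simple, strictly dominant root $\lambda\in(0,1)$ and a positive root $\mu=m\gamma+O(\gamma^2)$. Its real scalar solutions form a space of dimension $m\ge n$, and all are $O(\lambda^t)$. Take $n$ independent solutions, the first being $\lambda^t$ and the last $\mu^t$, and put $x_t=h(\lambda^t,\dots,\mu^t)$.

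For small $h>0$ all the $x_t$ are feasible, and $f(x_t)$ decreases strictly to $f(0)$. The complex $(0,x_t,\dots,x_{t+m-1})$ is non-degenerate, because a solution of (2) vanishing at $m$ consecutive indices vanishes identically. Its worst vertex is $x_t$.

The trial point with coefficient $\tau$ has last coordinate $h\mu^t(c-\tau(1-c))$, where $c=(\mu^m+\gamma)/(1+\gamma)=O(\gamma)$. For $\tau\ge2\gamma$ and large $j$,

$$c-\tau(1-c)\le\mu^m-\gamma(1-c)<0,$$

since $\mu^m=O(\gamma^2)$. These trials are therefore infeasible, and the trial with coefficient $\gamma$, which is $x_{t+m}$, is accepted.

(ii) Choose $h$ so small that the points with $0\le s\le y\le h$ are feasible and satisfy $0.9y\le f(x)-f(0)\le1.1y$. For a complex $(0,x_t,x_{t+1})$ put $\rho_t=s_{t+1}/s_t$ and $\zeta_t=y_{t+1}/y_t$. Suppose that

$$0<s_t<y_t<h,\qquad 0<\rho_t<\tfrac14,\qquad \rho_t<\zeta_t<\tfrac47.\tag{3}$$

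Then the complex is non-degenerate and $x_t$ is its worst vertex. A trial point has $s\ge0$ exactly when its coefficient is at most $\tau_*=\rho_t/(2-\rho_t)<1/7$. The first such trial point $x_{t+2}$ thus has a coefficient $\gamma\in(\tau_*/2,\tau_*]$, and

$$\rho_{t+1}=\frac{1+\gamma}2-\frac\gamma{\rho_t}=\frac12\Big(1-\frac\gamma{\tau_*}\Big)\in\Big[0,\frac14\Big),\qquad \zeta_{t+1}=\frac{1+\gamma}2-\frac\gamma{\zeta_t}\in\Big(\rho_{t+1},\frac47\Big).$$

So $x_{t+2}$ is accepted, and (3) holds for $t+1$ unless $s_{t+2}=0$. For each of the countably many finite sequences of coefficients, $s_{t+2}=0$ is a nontrivial linear equation in $(s_0,s_1)$. Hence, for almost every pair $(x_0,x_1)$ satisfying (3), the conditions hold for all $t$, and $x_t\to0$. Q.E.D.

The next lemma will give false limits at which no constraint is active.

**Lemma 1.** *Let $k\ge3$, $m=k-1$, $6/11\le\gamma<1$, $a=(1+\gamma)/m$, and*

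$$\chi(z)=z^k-a(z+\dots+z^m)+\gamma.$$

*All roots of $\chi$ are simple, and its positive roots are $1$ and a number $\mu<1$. Let $\lambda$ have the largest modulus among the other roots, and put $c=(\lambda+\dots+\lambda^m)/m$. Then*

$$\mu<|\lambda|^2<1,\qquad |c+2\gamma(c-1)|>1.$$

*Proof* We have $\chi(z)=(z-1)q(z)$ with $q(z)=\sum_{j=0}^m(ja-\gamma)z^j$. By Descartes' rule, $q$ has exactly one positive root $\mu$, and it is simple.

Put $b=\gamma^{1/k}$. The numbers $b^2,b^4,\dots,b^{2m}$ have geometric mean $\gamma$, so

$$\chi(b^2)=(1+\gamma)\Big(\gamma-\frac1m\sum_{j=1}^mb^{2j}\Big)<0.$$

Thus $\mu<b^2$. The moduli of all the roots have product $\gamma$, so $r=|\lambda|$ satisfies $r^{k-2}\ge\gamma/\mu>b^{k-2}$. Therefore $r^2>\mu$ and $R:=r^k>\gamma$.

The equation $(z-1)\chi(z)=0$ may be written as

$$z^k=M(z):=\frac{(\gamma+a)z-\gamma}{1+a-z},\qquad\text{with}\quad M'(z)=\frac{ka^2}{(1+a-z)^2}.\tag{4}$$

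A multiple root must satisfy $((\gamma+a)z-\gamma)(1+a-z)=a^2z$. The solutions of this equation are $1$ and $\gamma(1+a)/(\gamma+a)$, both positive. So the remaining roots are simple too.

Write $\lambda=re^{i\omega}$, where we may take $0<\omega\le\pi$. We claim that $k\omega>2\pi$. This is clear if $\omega=\pi$. Otherwise $\sin k\omega>0$, because $M$ preserves the upper half-plane. Also, with $j_0=\gamma/a\in(0,m)$, the equation $q(\lambda)=0$ gives

$$\sum_{j=0}^m(j-j_0)r^j\sin((j-j_0)\omega)=0,$$

which is impossible if $k\omega\le\pi$. This proves the claim.

Put $Q=\sum_{j=0}^mr^{2j}$ and $\theta=|\sum_{j=0}^m\lambda^j|^2/(kQ)<1$. Apply the trace of (1) to the plane configurations $(1,\lambda,\dots,\lambda^m)$ and $(\lambda,\dots,\lambda^k)$. As $\lambda^k-c=\gamma(c-1)$, we get

$$(1-r^2)(1-\theta)Q=(1-\gamma^2)\frac mk|c-1|^2.\tag{5}$$

If $c=1$, then $\lambda^k=1$, which gives $c=-1/m$. So $c\ne1$, and (5) shows that $r<1$.

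Since $Q\ge kr^m$, $|1-\lambda|^2\ge4r\sin^2(\pi/k)$ and $1/2<R<1$, we have

$$\theta\le\frac{(1+R)^2}{4Rk^2\sin^2(\pi/k)}\le\frac{9/2}{27}=\frac16.$$

Now (5) and $\gamma\ge6/11$ yield

$$1-R^2<\tfrac65(1-\gamma^2)|c-1|^2\le\gamma(1+\gamma)|c-1|^2.\tag{6}$$

Finally, comparing leading coefficients and the values at $\tau=-1$ and $\tau=\gamma$ gives

$$|c+\tau(c-1)|^2-1=(\tau+1)\Big[(\tau-\gamma)|c-1|^2-\frac{1-R^2}{1+\gamma}\Big].$$

By (6) this is positive at $\tau=2\gamma$. Q.E.D.

**Theorem 2.** *Let $n\ge3$, $k\ge n+1$ and $12/11\le\alpha<2$. Suppose that $f$ is twice continuously differentiable near an interior point $x_*$ of $X$, and that $\nabla^2f(x_*)$ is positive definite. Then, whatever $\nabla f(x_*)$ may be, there is a starting complex from which Box's iteration produces non-degenerate complexes shrinking to $x_*$.*

*Proof* Apply Lemma 1 with $\gamma=\alpha/2$, and put $r=|\lambda|$. Consider the real solutions of the recurrence with characteristic polynomial $\chi$ which tend to zero. They form a space of dimension $k-1\ge n$, and all are $O(r^t)$.

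Choose independent solutions $\xi^1,\dots,\xi^n$ in this space with $\xi^n_t=\mu^t$, as follows. If $\lambda$ is real, take $\xi^1_t=\lambda^t$ and $d=1$. Otherwise take $\xi^1_t+i\xi^2_t=\lambda^t$ and $d=2$. Let $u_1,\dots,u_n$ be orthonormal for the form $\nabla^2f(x_*)$, with $\nabla f(x_*)^Tu_l=0$ for $l<n$. Put

$$x_t=x_*+h\sum_{l\le d}\xi^l_tu_l+h^3\sum_{l>d}\xi^l_tu_l.$$

For fixed real numbers $\beta_0,\dots,\beta_{k-1}$ with sum $1$, Taylor's formula gives

$$f\Big(\sum_j\beta_jx_{t+j}\Big)-f(x_*)=\frac{h^2r^{2t}}2\Big(\Big|\sum_j\beta_j\lambda^j\Big|^2+o(1)\Big)$$

as $h\to0$, uniformly in $t\ge0$. Indeed, the linear term is $O(h^3\mu^t)$, and $\mu<r^2$.

Hence, for small $h$, all points concerned are feasible and $f(x_t)$ decreases strictly. In the complex $(x_t,\dots,x_{t+k-1})$ the worst vertex is $x_t$. By Lemma 1 the trial with coefficient $\alpha$ is still worse than $x_t$. The next trial is $x_{t+k}$, and it is accepted.

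The solutions $1,\xi^1,\dots,\xi^n$ are independent on any $k$ consecutive indices, so every complex is non-degenerate. Q.E.D.

## § 2. The Moves along Box's Lines

From now on we assume $k\ge n+3$. This includes $k=2n$ when $n\ge3$.

**Definition 2.** *The move of vertex $i$ with ratio $\tau$ replaces $z_i$ by $c_i+\tau(z_i-c_i)$. We write it as $Z\mapsto ZB_i(\tau)$, with a $k\times k$ matrix $B_i(\tau)$.*

Let $\mathcal G$ be the affine space of $k\times k$ matrices whose columns sum to $1$. Let $\|\cdot\|_1$ denote the largest absolute column sum of a matrix. Then $B_i(\tau)\in\mathcal G$, and

$$B_i(\tau)B_i(\tau')=B_i(\tau\tau'),\qquad\det B_i(\tau)=\tau,\qquad\|B_i(\tau)-I\|_1=2|\tau-1|.$$

If $G\in\mathcal G$ has nonnegative entries, the vertices of $ZG$ lie in the convex hull of $Z$.

At any moment a vertex can move along one line only. The next two lemmas show that short sequences of moves supply all the other directions.

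**Lemma 2.** *Let $0<h\le1/10$, $i\ne j$ and $|s|\le h^3/(k-1)$. Let $c_{ij}$ be the centroid of the vertices other than $z_i,z_j$. The operation which replaces $z_i$ by $z_i+s(z_j-c_{ij})$, and fixes the other vertices, is a product of eight moves of the vertices $j,i,j,i,j,i,j,i$. Their ratios do not depend on $Z$ and lie within $2h$ of $1$.*

*Proof* Put $\kappa=1/(k-1)$, $x=z_i-c_{ij}$ and $y=z_j-c_{ij}$. A move of vertex $i$ multiplies $x-\kappa y$ by its ratio and fixes $y$. A move of vertex $j$ acts symmetrically.

Put $A=1+h+\kappa^2h^2$ and $E=A+h$. Move $j,i,j$ with ratios $1+h$, $1+h$, $A/E$. The successive new positions are

$$y_1=(1+h)y-\kappa hx,\qquad x_1=Ax-\kappa h(1+h)y,\qquad y_2=\frac{(1+h)^2}{E}\,y.$$

Thus $x_1-\kappa y_2=A(x-\kappa'y)$, where

$$\kappa'-\kappa=\kappa h^2\,\frac{(1-\kappa^2)(1+E)}{AE}\ge\kappa h^2.$$

Now move $i$ with ratio $\tau$, and then undo the first three moves in reverse order. Since $y_2$ is a multiple of $y$, these seven moves together fix $y$ and multiply $x-\kappa'y$ by $\tau$.

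An eighth move, of $i$ with ratio $1/\tau$, brings vertex $i$ to $x+(1/\tau-1)(\kappa'-\kappa)y$. The required $s$ is obtained with $|1/\tau-1|\le h$. Q.E.D.

**Lemma 3.** *There are a Euclidean ball $\mathcal B\subset\mathcal G$ of radius at least $k^{-C}$ and a sequence of indices $i_1,\dots,i_L$, $L\le8k^2$, such that every $G\in\mathcal B$ can be written as*

$$G=B_{i_1}(\tau_1)\cdots B_{i_L}(\tau_L),\qquad|\log\tau_l|\le\frac1{2n},$$

*where every initial partial product $P$ has nonnegative entries and satisfies $|\det P|^{-n}\le e^2$.*

*Proof* Begin with $G_0=B_1(1-k^{-2})\cdots B_k(1-k^{-2})$. Its partial products are nonnegative and have determinant at least $1-1/k$. Every entry of $G_0$ is at least $k^{-2}(1-k^{-2})/(k-1)\ge k^{-3}$, and $\|G_0^{-1}\|_1\le2$.

Consequently, if $H'\in\mathcal G$ and $\|H'-I\|_1\le k^{-3}$, then $G_0H'$ is nonnegative, and $\det(G_0H')\ge(1-1/k)^2\ge e^{-2/n}$.

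Put $h=k^{-3}/50$ and $\rho=h^3/(2k)$. Let $H\in\mathcal G$ satisfy $\|H-I\|_1\le\rho$. Let $H_i$ have its first $i$ columns from $H$ and the others from $I$. Then

$$H_i=H_{i-1}(I+\xi e_i^T),\qquad\xi=H_{i-1}^{-1}(H-I)e_i,$$

where $\sum_j\xi_j=0$ and $\sum_j|\xi_j|\le2\rho$. The factor $I+\xi e_i^T$ replaces $z_i$ by

$$c_i+(1+\xi_i)(z_i-c_i)+\sum_{j\ne i}\xi_j(z_j-c_i),\qquad\text{where}\quad z_j-c_i=\tfrac{k-2}{k-1}(z_j-c_{ij}).$$

It is therefore one move followed by $k-1$ operations from Lemma 2.

This expresses $H$ as a product of moves whose indices do not depend on $H$. Between the operations, the partial product is within $6\rho\le h$ of $I$ in the norm $\|\cdot\|_1$. During an operation it is within $(1+h)(1+4h)^8-1\le k^{-3}$.

Hence $G_0H$ has the required representation, of length $k+k(1+8(k-1))\le8k^2$. The matrices $G_0H$ cover the ball of radius $\rho/(2\sqrt k)$ about $G_0$. Q.E.D.

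## § 3. The Stirring of a Complex in a Convex Body

Let $K$ be a compact convex set with nonempty interior. Put $\Omega=K^k$, and let $\pi$ be the uniform probability measure on $\Omega$.

**Definition 3.** *A stirring step in $K$ does nothing with probability $1/2$. Otherwise it draws $i$ uniformly from $\{1,\dots,k\}$, and draws $v\in[-1,1]$ with density $p(v)$ proportional to $e^{v/2}$. It then moves vertex $i$ with ratio $e^{v/n}$, provided that the new point lies in $K$.*

Stirring commutes with affine maps. By John's theorem we may assume in this section that $K$ contains the unit ball about $0$ and lies in the concentric ball of radius $n$. Then $\Omega$ has diameter at most $D=2n\sqrt k$. Moreover,

$$\text{a slab of width }2b\text{ contains at most the fraction }nb\text{ of the volume of }K.\tag{7}$$

Indeed, $K$ contains two cones of total height at least $2$ over its largest section parallel to the slab.

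Put $\sigma(Z)=(\operatorname{tr}S(Z)^{-1})^{-1/2}$, with $\sigma=0$ for a degenerate complex. A complex with small $\sigma$ is thin in some direction, and it moves slowly in that direction. The following inequality shows that thin complexes nevertheless form no bottleneck.

**Lemma 4.** *Every Lipschitz function $\varphi$ on $\Omega$ satisfies*

$$\min_{a\in R}\int|\varphi-a|\,d\pi\le k^C\int\sigma\|\nabla\varphi\|\,d\pi.$$

*Proof* Put $\Pi=I-\mathbf 1\mathbf 1^T/k$, so that $S=Z\Pi Z^T$. Where $\sigma>0$, put $W=S^{-1}Z\Pi$. Then $\|W\|=1/\sigma$ and $\nabla\sigma=\sigma^3S^{-2}Z\Pi$. Hence

$$\|\nabla\sigma\|\le1,\qquad\langle\nabla\sigma,W\rangle\ge0,\qquad\langle\nabla\sigma,Z\rangle=\sigma.$$

The matrix $\Pi'=\Pi Z^TS^{-1}Z\Pi$ is an orthogonal projection of rank $n$, and

$$dW=S^{-1}\,dZ\,(\Pi-\Pi')-W\,dZ^T\,W.$$

It follows that $\|dW\|\le3\sigma^{-2}\|dZ\|$ and

$$\operatorname{div}W=(k-n-2)\sigma^{-2}\ge\sigma^{-2}.$$

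Put $M=nk+1$, $b=1/(4DM^2)$ and $g=\min(\sigma,b)^2$. Consider the vector field

$$U=g\,(W-Z/\sigma),$$

extended by zero where $\sigma=0$. It satisfies $\|U\|\le D\sigma$ on $\Omega$. Its derivatives are bounded where $\sigma>0$, so it is Lipschitz. The formulas above give, almost everywhere,

$$2\operatorname{div}U\ge2g(\sigma^{-2}-M\sigma^{-1})\ge g(\sigma^{-2}-M^2)\ge\mathbf 1_{\{\sigma<b\}}-M^2b^2.$$

If $z_i\in\partial K$ has outer unit normal $\nu$, then $\nu^Tz_i\ge1$, whereas the $i$-th column of $W$ has norm at most $1/\sigma$. So the outer normal component of $U$ on $\partial\Omega$ is nonpositive. For $\varphi\ge0$, the divergence theorem applied to $\varphi U$ gives

$$\int_{\sigma<b}\varphi\,d\pi\le M^2b^2\int\varphi\,d\pi+2D\int\sigma\|\nabla\varphi\|\,d\pi.\tag{8}$$

We now use the isoperimetric inequality for convex bodies [15] in its functional form. If a nonnegative Lipschitz function $\psi$ vanishes on at least half of a convex body of diameter at most $D$, then $\int\psi\le D\int\|\nabla\psi\|$.

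Let $\varphi\ge0$ vanish on at least half of $\Omega$, and take $\psi=\varphi\min(1,\sigma/b)$. We obtain

$$\int\varphi\,d\pi\le\frac Db\int\sigma\|\nabla\varphi\|\,d\pi+\frac{2D}b\int_{\sigma<b}\varphi\,d\pi.$$

Substituting (8) and using $2DM^2b=1/2$, we find

$$\int\varphi\,d\pi\le\frac{10D^2}{b}\int\sigma\|\nabla\varphi\|\,d\pi.$$

For general $\varphi$, apply this to the positive and negative parts of $\varphi-a$, where $a$ is a median. Q.E.D.

**Lemma 5.** *The stirring step is reversible with respect to $\pi$. Its transition operator has norm at most $1-k^{-C}$ on the functions of mean zero in $L^2(\pi)$.*

*Proof* The map $Z\mapsto ZB_i(e^{v/n})$ has Jacobian $e^v$, and $p(v)=e^vp(-v)$. This proves reversibility.

Let $Z$ have law $\pi$, let $Z'$ follow it after one step, and put $\mathcal E(\varphi)=\mathbb E|\varphi(Z')-\varphi(Z)|$. Fix a Lipschitz function $\varphi$ and define

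$$\Delta_i(v)=\int|\varphi(ZB_i(e^{v/n}))-\varphi(Z)|\,d\pi(Z),$$

where the integral is over those $Z$ for which the move stays in $\Omega$. Since $p\ge1/4$, we have $\int_{-1}^1\Delta_i(v)\,dv\le8k\mathcal E(\varphi)$.

Let $|u|\le1/2$ and $-1/2\le v\le0$. A move with ratio $e^{v/n}\le1$ always stays in $\Omega$. Using it as an intermediate step gives

$$\Delta_i(u)\le\Delta_i(v)+e^{1/2}\Delta_i(u-v).$$

Averaging over $v$, we get $\Delta_i(u)\le48k\mathcal E(\varphi)$.

Now follow the product in Lemma 3. Each partial product maps $\Omega$ into itself with Jacobian at least $e^{-2}$. Therefore

$$\int|\varphi(ZG)-\varphi(Z)|\,d\pi(Z)\le Ck^3\mathcal E(\varphi)\qquad(G\in\mathcal B).\tag{9}$$

Choose a smooth probability density $w$ on $\mathcal G$, supported in the interior of $\mathcal B$, with $\int\|\nabla w\|\le k^C$. A mollification of the uniform density on the ball of half the radius will do. Put

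$$\bar\varphi(Z)=\int\varphi(ZG)w(G)\,dG.$$

This is a Lipschitz function on $\Omega$.

Let $Z$ be a non-degenerate interior point of $\Omega$. For any $n\times k$ matrix $Y$, the matrix $A=W^TY$ has zero column sums and satisfies $ZA=Y$ and $\|A\|\le\|Y\|/\sigma$. Replacing $Z$ by $Z+tY$ thus amounts to replacing $G$ by $(I+tA)G$. A change of variables gives

$$\langle\nabla\bar\varphi(Z),Y\rangle=-\int(\varphi(ZG)-\varphi(Z))\operatorname{div}_G\big(w(G)AG\big)\,dG.$$

Here we could subtract $\varphi(Z)$ because the divergence has integral zero. Since $\operatorname{div}_G(AG)=k\operatorname{tr}A$, and $\|G\|\le\sqrt k$ on $\mathcal B$, we have

$$\sigma\|\nabla\bar\varphi(Z)\|\le k^2\int|\varphi(ZG)-\varphi(Z)|\,(w+\|\nabla w\|)\,dG.$$

By (9), both $\int\sigma\|\nabla\bar\varphi\|\,d\pi$ and $\int|\bar\varphi-\varphi|\,d\pi$ are at most $k^C\mathcal E(\varphi)$. Lemma 4, applied to $\bar\varphi$, now gives

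$$\min_a\int|\varphi-a|\,d\pi\le k^C\mathcal E(\varphi).$$

Both sides are continuous in $L^1(\pi)$, so the inequality holds for indicator functions as well. Thus

$$\Phi:=\inf_{0<\pi(F)<1}\frac{\Pr(Z\in F,\ Z'\notin F)}{\pi(F)(1-\pi(F))}\ge k^{-C}.$$

By the inequality of Lawler and Sokal [16], a reversible chain has spectral gap at least $\Phi^2/8$. Our chain is idle with probability at least $1/2$, so its spectrum is nonnegative. Q.E.D.

A spectral gap says nothing directly about a start from a single complex. The next lemma supplies a starting density.

**Lemma 6.** *There is an integer $T\le k^C$ with the following property. For $T$ stirring steps from any non-degenerate $Z\in\Omega$, there is an event of probability at least $1/2$ such that the law of the final complex, restricted to this event, has density at most $e^{k^C}\sigma(Z)^{-nk}$ with respect to $\pi$.*

*Proof* Take $T=24kL$, with $L$ from Lemma 3, and put $d=k(k-1)=\dim\mathcal G$. Draw an index $j_t$ and a ratio $\tau_t$ at every step, including the idle ones. The ratios are independent and have densities at most $2n$.

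Call $A\subset\{1,\dots,T\}$ *rich* if $(j_t)_{t\in A}$ contains $i_1,\dots,i_L$ as a subsequence. A step attempts to move a prescribed vertex with a ratio below $1$ with probability at least $1/(6k)$, and such a move is always accepted. By Markov's inequality, the set of accepted steps is rich with probability at least $3/4$.

Condition on the indices $j_t$. For each rich $A$ consider the polynomial map

$$G_A(\tau)=\prod_{t\in A}B_{j_t}(\tau_t),$$

using the first $k-1$ rows as coordinates on $\mathcal G$. Setting the superfluous ratios equal to $1$, we see that its image contains $\mathcal B$. By Sard's theorem some $d\times d$ minor $J_A$ of its Jacobian matrix is a nonzero polynomial. It has degree at most $d$ in each variable, and $(k-1)^{Td}J_A$ has integer coefficients.

For any nonzero integer polynomial $Q$ of degree at most $d$ in each of the $T$ ratios, and for $0<\eta<1$, we have

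$$\Pr(|Q|<\eta^{dT})\le4ndT\eta.$$

This follows by induction on the number of variables. Indeed, as a polynomial in the last variable, $Q$ has modulus at least $\eta^d$ times that of its leading coefficient, except within distance $\eta$ of one of at most $d$ roots.

Take $\eta=2^{-T}/(16ndT)$. Then, with probability at least $3/4$, all rich sets satisfy

$$|J_A(\tau)|\ge c_0:=(\eta/(k-1))^{dT}.$$

Let the required event be that this holds and that the set of accepted steps is rich. Its probability is at least $1/2$.

For a given rich $A$, fix all ratios except the $d$ belonging to the minor $J_A$. By Bézout's theorem, a point has at most $d^d$ preimages at which $J_A\ne0$. So the law of $G_A$, restricted to $|J_A|\ge c_0$, has density at most $(2nd)^d/c_0$. Summing over at most $2^T$ sets $A$, we see that on our event the product $G$ of the accepted moves has density at most $e^{k^C}$. Also $\|G\|_1\le3^T$.

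The final complex is $ZG$. The affine map $G\mapsto ZG$ from $\mathcal G$ onto $R^{n\times k}$ has $nk$ nonzero singular values, each at least $\sigma(Z)$. Its fibres within $\|G\|_1\le3^T$ have volume at most $e^{k^C}$, and $\operatorname{vol}\Omega\le(2n)^{nk}$. Integration over the fibres proves the lemma. Q.E.D.

**Theorem 3.** *Let $k\ge n+3$, let $K\subset R^n$ be any convex body, and let $Z\in K^k$ satisfy $\operatorname{vol}K\le V\operatorname{vol}(\operatorname{conv}Z)$. For $0<\delta<1$, after at least $k^C\log(2V/\delta)$ stirring steps the law of the complex is within $\delta$ of $\pi$ in total variation.*

*Proof* The vertices lie in a slab whose half-width is the square root of the least eigenvalue of $S(Z)$. This is at most $\sqrt n\,\sigma(Z)$. So (7) gives $\sigma(Z)\ge1/(n^{3/2}V)$. By (1), a stirring step multiplies $\sigma$ by at least $e^{-1/n}$.

Run $\ell=\lceil\log_2(2/\delta)\rceil$ blocks of $T$ steps. With probability at least $1-\delta/2$, the event of Lemma 6 occurs in some block. Split the law according to the first such block. Since $\pi$ is stationary, later steps do not increase the supremum of a density.

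Hence, apart from a part of mass at most $\delta/2$, the law after $\ell T$ steps has density at most

$$\Lambda=\ell\,e^{k^C}\big(n^{3/2}Ve^{\ell T/n}\big)^{nk},\qquad\text{and}\quad\log\Lambda\le k^C\log(2V/\delta).$$

By Lemma 5, another $k^C\log(2\Lambda/\delta)$ steps bring this density within $\delta/2$ of its mean in $L^2(\pi)$. Q.E.D.

## § 4. An Algorithm Model and Its Convergence

**Definition 4.** *(the Stirred Complex Method) Given $\alpha\ge1$ and integers $N_1,N_2,\dots$, a sequence of complexes $\{Z_j\}$ is produced as follows.*

Step 1 *Take a non-degenerate complex $Z_1$ in $X$ and set $j:=1$.*

Step 2 *Store a worst vertex of $Z_j$. Denote its value by $t_j$, and put $K_j=\{x\in X\mid f(x)\le t_j\}$.*

Step 3 *Apply $N_j$ stirring steps in $K_j$.*

Step 4 *Apply Box's iteration once, taking the centroid itself if $k$ trials are rejected. Call the result $Z_{j+1}$, set $j:=j+1$ and return to Step 2.*

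Each trial point requires one feasibility test and at most one comparison. The objective is never evaluated outside $X$.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Suppose that $X$ is compact and convex with nonempty interior, $f$ is continuous and convex on $X$ with minimum $f_*$, and $k\ge n+3$. Let $\operatorname{vol}X\le V\operatorname{vol}(\operatorname{conv}Z_1)$, $0<\delta<1$ and*

$$N_j=\lceil k^{C_0}\log(2jV/\delta)\rceil.$$

*Then, with probability at least $1-\delta$,*

$$t_{j+1}-f_*\le\frac{10j^2}{\delta}\exp\Big(-\frac{j}{nk+1}\Big)(t_1-f_*)\qquad\text{for all }j\ge1.\tag{10}$$

*On this event every accumulation point of the vertices solves* (P). *Moreover, for each $0<\varepsilon<1$, all vertices satisfy $f-f_*\le\varepsilon(t_1-f_*)$ after at most $k^C\log^2(2V/(\varepsilon\delta))$ trial points.*

*Proof* By convexity, Step 4 does not raise the largest value. Hence $K_{j+1}\subset K_j$. Put

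$$r_j=t_j-f_*,\qquad\delta_j=\frac{\delta}{5j^2},\qquad V_1=V,\qquad V_{j+1}=(2k^5/\delta_j)^n.$$

Let $F_j$ be the event that $\operatorname{vol}K_i\le V_i\operatorname{vol}(\operatorname{conv}Z_i)$ for all $i\le j$. The event $F_1$ is certain.

Condition on the history before round $j$, and suppose that $F_j$ holds. If $C_0$ is large enough, Theorem 3 shows that the complex after Step 3 is within $\delta_j$, in total variation, of $k$ independent uniform points of $K_j$. We need two properties of such points.

First, they remain well spread after any one of them is deleted. Normalize $K_j$ as in § 3, and consider $n+1$ of the points in succession. By (7), except with probability $n^2b$, each one after the first is at distance at least $b$ from the affine hull of its predecessors. Their simplex then has volume at least $b^n/n!$.

Take $b=\delta_j/(kn^2)$, and use one such set of points for each of the $k$ possible deletions. Since $\operatorname{vol}K_{j+1}\le\operatorname{vol}K_j\le(2n)^n$ and $(2n)^nn!\,b^{-n}\le V_{j+1}$, we obtain

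$$\Pr(F_j\setminus F_{j+1})\le2\delta_j.\tag{11}$$

Secondly, let $x_*$ be a minimizer. Let $\Theta$ be the least $\theta$ for which all $k$ uniform points lie in $x_*+\theta(K_j-x_*)$. Then $\Pr(\Theta\le\theta)=\theta^{nk}$ for $0\le\theta\le1$, so $\mathbb E\Theta=1-1/(nk+1)$. By convexity, all the points have values at most $f_*+\Theta r_j$. Thus, on $F_j$,

$$\mathbb E(r_{j+1}\mid\text{history})\le\Big(1-\frac1{nk+1}+\delta_j\Big)r_j.$$

Since $\sum_j\delta_j<\delta/3$, induction gives

$$\mathbb E(r_{j+1}\mathbf 1_{F_j})\le2e^{-j/(nk+1)}r_1.$$

By Markov's inequality, the probability that $F_j$ holds and the $j$-th inequality in (10) fails is at most $\delta_j$. Together with (11), this bounds the total probability of failure by $3\sum_j\delta_j<\delta$.

The assertion on accumulation points follows from (10) and continuity. Finally, (10) gives relative accuracy $\varepsilon$ after $O(nk\log(k/(\varepsilon\delta)))$ rounds, and round $j$ uses at most $N_j+k+1$ trial points. Q.E.D.

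**Remark.** If the minimizer is unique, the whole complex converges to it on the event in Theorem 4. The bound is affine invariant, and it involves no Lipschitz constant and no count of constraints. In particular, it covers the degenerate polytopes excluded in [2], though only for convex objectives.

The exponent obtained here is far too large to guide computation, and methods with unrestricted trial points have much better bounds [17]. The guaranteed progress comes from stirring and lowering the level. The proof uses Box's deterministic step only through the facts that it changes one vertex and does not raise the largest value.

The starting complexes constructed in Theorems 1(i) and 2 form null sets, and Theorem 1(ii) needs one vertex on the boundary. Whether the unmodified method solves convex problems from almost every starting complex is not decided here.

## Abstract

Box's complex method with any number $k\ge n+1$ of vertices, and with constraints treated by halving, can converge to a non-optimal point of a linear program. With his recommended parameters and $n\ge3$, a suitable starting complex makes it converge to any prescribed interior point for $f(x)=\|x\|^2$.

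Random moves along his own search lines repair the method for convex problems. Let $k\ge n+3$, and let $f$ be continuous and convex on a convex body. From any non-degenerate complex, the modified method attains relative accuracy $\varepsilon$ with probability at least $1-\delta$ within $k^C\log^2(2V/(\varepsilon\delta))$ trial points. Here $C$ is a large absolute constant, and $V$ bounds the ratio of the volume of the feasible set to that of the starting complex. Only feasibility tests and comparisons are used.
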